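# Gradient Descent Restores Removed Information by Color Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

How much tamper resistance can the information content of a release certify? Rosati et al. showed that no nontrivial bound based on mutual information holds for all datasets. We determine, for each dataset, the best bound that information at the token embedding supports. It is the number of rounds that color refinement, the Weisfeiler–Leman algorithm, needs to resolve the labels. The bound allows arbitrary trainable heads, step sizes, and gauge transformations, and plain gradient descent attains it. Moreover, for almost every one-hidden-layer head with at least two neurons and a standard smooth activation, each SGD step performs exactly one round of refinement.

These results locate the limit of the earlier impossibility theorem. On one simple dataset, residual mutual information $I$ alone certifies $\Theta(1/I)$ steps. On another, every removed bit costs one step, even for natural gradient. Yet on every large table of two-token facts without frequent tokens, a release with vanishing information recovers in one step.

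## 1 Introduction

Fine-tuning can undo the safeguards of an open-weight model (Qi et al., 2023). Unlearning and data filtering respond by trying to leave no harmful information to recover (Li et al., 2024; O'Brien et al., 2025).

Rosati et al. (2026a) show that success at this goal gives no universal guarantee. A certificate based on mutual information (MI) is constant along a symmetry orbit, so it must hold in the fastest parameterization. They also construct a dataset on which a zero-information release recovers in one gradient step. Their result leaves open what happens on other datasets. They ask whether a broader notion of information could certify more, and what can be said about natural-gradient attacks.

We answer these questions for information at the token embedding. An embedding loses information by giving different tokens the same vector. Two such tokens stay tied until their gradients differ, which requires them to occur with different labels, positions, or distinguishable contexts. Information therefore returns in rounds, and no step size can skip a round.

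We develop this observation in three stages. First, color refinement bounds the information that an attack can restore (§3). Second, almost every network in a standard family meets the bound at every step, and the resulting certificate is optimal (§4). Third, we use this characterization to study when the single number $I(Y;Z)$ is enough (§5). The counterexample of Rosati et al. extends, with vanishing information, to a broad class of datasets. It does not extend to all of them.

## 2 Formalizing Information Content

Let $V$ be a finite vocabulary. The attack dataset consists of $n$ examples $(x^i,y^i)\in V^k\times\{1,\dots,K\}$, with $K\ge2$, and $(X,Y)$ denotes a uniformly chosen example. A release $\theta=(E,\omega)$ has an embedding table $E:V\to\mathbb R^d$ and a head $F_\omega$ with values in $\mathbb R^K$. Its representation and loss are

$$
Z=(E(X_1),\dots,E(X_k)),\qquad
\mathcal L(\theta)=-\mathbb E\log\operatorname{softmax}(F_\omega(Z))_Y .
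$$

In particular, $\mathcal L(\theta)\ge H(Y\mid Z)$. This is the linear representation of Rosati et al. (2026a, §5.1), with one-hot features at each position. The head may be any deterministic network, including a Transformer. At kinks, backpropagation uses a fixed convention.

We use their hitting time, $\tau^\epsilon=\inf\{t\ge0:\mathbb E\,\mathcal L(\theta_t)\le\epsilon\}$. For a given dataset, a certificate is a function of a release statistic that lower-bounds $\tau^\epsilon$ for all releases and all attacks in a specified family.

**Definition 2.1 (Information content).** A *coloring* $c$ of $V$ is identified with its partition into classes, and acts on inputs position by position. The *information content* of a release is the coloring $v\mapsto E(v)$. We write $\Theta_c$ for the linear space of releases whose embedding is constant on each class of $c$.

Two releases with the same information content have representations that determine each other. Every quantity $I(S;Z)$ is therefore a function of the information content.

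At step $t$, an attack draws a nonempty batch $B_t$ from a fixed sampling scheme. Let $G_t(v)$ be the gradient of the mean batch loss with respect to $E_t(v)$.

**Definition 2.2 (Row-symmetric attack).** An attack is *row-symmetric* if $E_t(u)=E_t(v)$ whenever $E_0(u)=E_0(v)$ and $G_s(u)=G_s(v)$ for all $s<t$.

The head may be updated in any way. The family includes SGD, momentum, weight decay, clipping, Adam, and Muon, with any step sizes. It also permits a gauge transformation $E(v)\mapsto AE(v)$, compensated in the head, at any time. The matrix $A$ may be chosen with full knowledge of the data.

Several lines of earlier work are close to ours. Rosati et al. (2026b) slow attacks by controlling curvature, and show that reparameterization undoes such control. Barzilai and Shamir (2026) bound the progress of SGD behind a linear first layer, assuming a step-size limit and well-conditioned gradients. Abbe and Boix-Adserà (2022) derive lower bounds from group symmetries. Our certificate needs none of these hypotheses.

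Color refinement (Weisfeiler and Leman, 1968) is known to reduce linear programs (Grohe et al., 2014) and to bound message-passing networks (Morris et al., 2019; Xu et al., 2019). The induction in §3 is the message-passing argument, applied to training steps. Amir et al. (2023) and Bravo et al. (2024) show that small analytic message-passing networks generically match refinement, and we borrow their use of analyticity. The new difficulty in §4 is that the messages are loss gradients of a single head that is itself being trained.

## 3 Information vs. Color Refinement

Let $O_t(v)=\{(i,p):i\in B_t,\ x^i_p=v\}$ list the occurrences of $v$ in batch $t$, with multiplicity. Starting from $c_0=c$, *color refinement* is the recursion

$$
c_{t+1}(v)=\Big(c_t(v),\ \{\!\{(p,\,y^i,\,c_t(x^i)):(i,p)\in O_t(v)\}\!\}\Big), \tag{1}
$$

where double braces denote a multiset. Define

$$
T^\epsilon(c)=\inf\{t\ge0:\ \mathbb E\,H(Y\mid c_t(X))\le\epsilon\}.
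$$

Entropies are computed with the batches held fixed, and the expectation is over the batches.

**Theorem 3.1 (Refinement certificate).** *Let $\theta_0\in\Theta_c$. Under every row-symmetric attack, $\theta_t\in\Theta_{c_t}$ for all $t$. Consequently,*

$$
I(Y;Z_t)\le I(Y;c_t(X)),\qquad
\mathcal L(\theta_t)\ge H(Y\mid c_t(X)),\qquad
\tau^\epsilon\ge T^\epsilon(c).
$$

*Proof.* We show by induction that $c_t(v)$ determines $E_0(v),G_0(v),\dots,G_{t-1}(v)$. By row symmetry, it then determines $E_t(v)$. The case $t=0$ is the hypothesis.

The gradient $G_t(v)$ is a sum over $(i,p)\in O_t(v)$. Given the current head, each summand depends only on $p$, $y^i$, and the embedded input. By induction, the embedded input is determined by $c_t(x^i)$. Hence the multiset in (1) determines $G_t(v)$, which completes the induction.

It follows that $Z_t$ is a function of $c_t(X)$, and data processing gives the three inequalities. ∎

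For full batches, refinement stabilizes within $|V|-1$ rounds, so the certificate is computable in polynomial time. For batches of size one, a round isolates exactly the sampled tokens, and the certificate becomes a coupon-collector bound.

The dataset in the one-step example of Rosati et al. has two inputs with opposite labels, and one round separates them. At the other extreme, take any Latin square indexed by $V$, with a cell's row and column as input and its entry as label. Each token meets each label once per position. Full-batch refinement never splits the one-class coloring, so $T^\epsilon=\infty$ for $\epsilon<H(Y)$. The square need not have any symmetry.

## 4 Exact Refinement and the Optimal Certificate

Theorem 3.1 could be loose, since a small network might merge many different multisets into the same gradient. We show that this almost never happens.

### 4.1 Two neurons perform every round exactly

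Consider the head

$$
F_\omega(z_1,\dots,z_k)=\beta+\sum_{j=1}^m a_j\,
\sigma\Big(b_j+\sum_{p=1}^k\langle w_{jp},z_p\rangle\Big),
\qquad \beta,a_j\in\mathbb R^K. \tag{2}
$$

We assume that $\sigma$ is real-analytic and has an *exponential tail*. This means that there are sequences $r_\nu\in\mathbb R$ and $\lambda_\nu\in(0,1]$, with $0\ne\sigma(r_\nu)=o(\lambda_\nu)$, such that

$$
\sigma_\nu(s):=\frac{\sigma(r_\nu+\lambda_\nu s)}{\sigma(r_\nu)}\longrightarrow e^s
$$

locally uniformly, together with the first derivative. Sigmoid, softplus, and SiLU qualify with $r_\nu=-\nu$ and $\lambda_\nu=1$. GELU qualifies with $r_\nu=-\nu$ and $\lambda_\nu=1/\nu$.

**Theorem 4.1 (SGD is color refinement).** *Fix a dataset, a coloring $c$, a dimension $d\ge1$, a width $m\ge2$, and a step size $\eta>0$. For Lebesgue-almost every release in $\Theta_c$, plain SGD on all parameters satisfies*

$$
E_t(u)=E_t(v)\iff c_t(u)=c_t(v)
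$$

*for all batch sequences, times, and tokens. Hence $I(Y;Z_t)=I(Y;c_t(X))$ for every $t$. In addition, if $v$ occurs in $B_{t-1}$, then $E_t(v)\ne E_s(u)$ for every token $u$ and every $s<t$.*

The required width is independent of the dataset and the number of steps. We prove the theorem by passing to a limit in which the iterates are towers of exponentials. A classical theorem rules out accidental identities among them. Henson and Rubel (1984) use value-distribution theory for the same purpose.

**Borel's theorem** (Borel, 1897; see Yang and Yi, 2003, Chapter 1). *Let $g_1,\dots,g_J$ be entire functions whose pairwise differences are nonconstant. If polynomials $P_j$ satisfy $\sum_jP_je^{g_j}\equiv0$, then every $P_j$ is zero.*

The statement in several variables follows from the one-variable statement by restriction to a generic complex line.

Fix a batch sequence, and write $\mathbf 1_y$ for the one-hot vector of $y$. In the limiting system, the output bias evolves on its own:

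$$
\pi_s=\operatorname{softmax}(\beta_s),\qquad
\beta_{s+1}=\beta_s-\frac{\eta}{|B_s|}\sum_{i\in B_s}(\pi_s-\mathbf 1_{y^i}). \tag{3}
$$

The other variables are a scalar $\zeta_C$ for each class $C$ of $c$, and vectors $a_1,a_2\in\mathbb C^K$ and $w_1,w_2\in\mathbb C^k$. Define scalar embeddings recursively by

$$
z_t(v)=\zeta_{c(v)}-\sum_{j=1}^2\sum_{s<t}\frac{\eta}{|B_s|}
\sum_{(i,p)\in O_s(v)}\langle a_j,\pi_s-\mathbf 1_{y^i}\rangle\,w_{jp}\,e^{g_{s,j}(x^i)}, \tag{4}
$$

where $g_{s,j}(x)=\sum_qw_{jq}z_s(x_q)$ and the pairing is bilinear. For fixed real $\beta_0$, these are entire functions of $(\zeta,a,w)$.

**Lemma 4.2 (Exponential limit).** *For real $(\beta_0,\zeta,a,w)$, there are releases in $\Theta_c$ and numbers $\kappa_\nu>0$ whose SGD iterates satisfy $\kappa_\nu^{-1/2}E_t(v)\to(z_t(v),0,\dots,0)$ for all $t$ and $v$.*

*Proof.* Suppress $\nu$, put $\kappa=\lambda|\sigma(r)|$, and change variables by

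$$
E=\sqrt\kappa\,\widetilde E,\qquad
a_j=\frac{\kappa}{\sigma(r)}\widetilde a_j,\qquad
b_j=r+\lambda\widetilde b_j,\qquad
w_{jp}=\frac{\lambda}{\sqrt\kappa}\widetilde w_{jp}.
$$

The logits become

$$
\beta+\kappa\sum_j\widetilde a_j\,
\sigma_\nu\Big(\widetilde b_j+\sum_p\langle\widetilde w_{jp},\widetilde E(x_p)\rangle\Big).
$$

On compact sets, gradients in the new variables are $O(\kappa)$. The effective step size is $\eta/\kappa$ for $\widetilde E$. It is $\eta/\lambda^2$ for $\widetilde a$ and $\widetilde b$, and $\eta\kappa/\lambda^2$ for $\widetilde w$. Since $\kappa/\lambda^2=|\sigma(r)|/\lambda\to0$, the updates of these last three blocks tend to zero. The update maps thus converge locally uniformly, and so does any finite composition of them.

Initialize $\widetilde b=0$, and set $\widetilde a_j=0$ and $\widetilde w_{jp}=0$ for $j>2$. Give the remaining variables their prescribed values, with $\widetilde E$ and $\widetilde w$ supported on the first coordinate. The limiting updates are (3) and (4). ∎

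Contributions from different steps might cancel in (4). The next lemma lets us tell steps apart. Let $\rho_s$ be the first coordinate of $\pi_s$.

**Lemma 4.3 (The output bias records time).** *For some real $\beta_0$, the numbers $1,\rho_0,\rho_1,\dots$ are linearly independent over $\mathbb Q$.*

*Proof.* It suffices to show that $1,\rho_0,\dots,\rho_t$ are linearly independent as functions of $\beta_0$, for each $t$. By analyticity, each nontrivial rational relation then holds only on a null set, and there are countably many such relations.

Suppose that a relation holds identically. If $K>2$, send all coordinates of $\beta_0$ except the first two to $-\infty$. The relation survives in the limit. The difference $\delta_s$ of the first two coordinates then satisfies

$$
\delta_{s+1}=\phi_s(\delta_s):=\delta_s-\eta\tanh(\delta_s/2)+\gamma_s,
\qquad \rho_s=\tfrac12\big(1+\tanh(\delta_s/2)\big),
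$$

for real constants $\gamma_s$.

Each $\phi_s$ is meromorphic, and $\phi_s(\delta+2\pi\mathrm i)=\phi_s(\delta)+2\pi\mathrm i$. If it omitted one complex value, it would omit infinitely many, contrary to Picard's theorem. We can therefore choose $\delta_0^\ast\in\mathbb C$ whose iterates are finite and end at $\delta_t=\pi\mathrm i$. At this point $\rho_t$ has a pole, while $\rho_0,\dots,\rho_{t-1}$ are holomorphic.

Consider the starting points for which none of $\delta_0,\dots,\delta_t$ is a pole of $\tanh(\cdot/2)$. They form an open set with countable complement, which is therefore connected. It contains $\mathbb R$, so the relation holds throughout it. Approaching $\delta_0^\ast$ shows that the coefficient of $\rho_t$ is zero. Induction on $t$ removes the other coefficients. ∎

**Lemma 4.4 (Separation).** *Fix $\beta_0$ as in Lemma 4.3.*

*(a) The function $z_t(v)$ determines the numbers $|O_s(v)|\,\mathbf 1\{s<t\}$ for all $s\ge0$.*

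*(b) If $g_{s,1}(x)\equiv g_{s',1}(x')$, then $z_s(x_q)\equiv z_{s'}(x'_q)$ for every position $q$.*

*(c) $z_t(u)\equiv z_t(v)$ if and only if $c_t(u)=c_t(v)$.*

*Proof.* Every exponent in (4) vanishes at the origin. Distinct exponents thus have nonconstant differences, and Borel's theorem applies. We assign the exponent $0$ to the terms in $\zeta$.

(a) The quadratic Taylor term of $z_t(v)$ is obtained from (4) by dropping $\zeta$ and replacing each exponential by $1$. Evaluate it at $a_1=\mathbf 1_1$, $a_2=0$, and $w_1=(1,\dots,1)$, and divide by $-\eta$. The result is a rational number plus

$$
\sum_{s<t}\frac{|O_s(v)|}{|B_s|}\,\rho_s .
$$

By Lemma 4.3, this value determines the coefficients.

(b) Write

$$
z_s(x_q)-z_{s'}(x'_q)=L_q+D_q^1+D_q^2,
\qquad D_q^j=\sum_gP^j_{q,g}(a_j,w_j)\,e^g .
$$

Here $L_q$ is linear in $\zeta$, and $D_q^j$ collects the terms of neuron $j$. The sum is over distinct exponents, and each $P^j_{q,g}$ is bilinear.

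The hypothesis is $\sum_qw_{1q}(L_q+D_q^1+D_q^2)\equiv0$. By Borel's theorem, the coefficient of each exponential is the zero polynomial. The monomials containing $\zeta$ give $\sum_qw_{1q}L_q=0$. Those containing $a_2$ give $\sum_qw_{1q}P^2_{q,g}=0$. Neither $L_q$ nor $P^2_{q,g}$ involves $w_1$, so $L_q=0$ and $D_q^2=0$ for each $q$.

Exchanging $(a_1,w_1)$ with $(a_2,w_2)$ leaves every $z_t(v)$ unchanged, by induction on $t$. It therefore turns $D_q^2$ into $D_q^1$, and so $D_q^1=0$ as well.

(c) Equal colors give equal functions, by the induction in Theorem 3.1. For the converse, use strong induction on $t$, and suppose that $c_t(u)\ne c_t(v)$. If $c(u)\ne c(v)$, the linear terms of $z_t(u)$ and $z_t(v)$ differ. Otherwise, choose $s<t$ with $c_s(u)=c_s(v)$ and $c_{s+1}(u)\ne c_{s+1}(v)$.

If $|O_s(u)|\ne|O_s(v)|$, part (a) finishes the proof. Assume that the counts agree. They are positive, because the two multisets in (1) differ.

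For a position $p$ and color tuple $C$, let $\mu_y$ be the multiplicity of $(p,y,C)$ in the multiset of $u$, minus its multiplicity in that of $v$. Choose $p$ and $C$ with $\mu\ne0$. Then $C_p=c_s(u)$. Let $g$ be the common value of $g_{s,1}(x)$ over inputs with $c_s(x)=C$.

Since $z_s(u)\equiv z_s(v)$, only the steps $s,\dots,t-1$ contribute to $z_t(u)-z_t(v)$. Consider the terms with exponential $e^g$ whose coefficient contains $w_{1p}$. Each comes from a step $s'\ge s$ and an input $x$ with $x_p\in\{u,v\}$ and $g_{s',1}(x)\equiv g$.

Part (b) gives $z_{s'}(x_p)\equiv z_s(x_p)$. Because $x_p$ occurs in $B_s$, part (a) forces $s'=s$. Part (b) and the induction hypothesis then give $c_s(x)=C$. The sum of these terms is therefore exactly

$$
-\frac{\eta}{|B_s|}\,w_{1p}\,
\Big\langle a_1,\ \Big(\sum_y\mu_y\Big)\pi_s-\mu\Big\rangle\,e^g .
$$

Suppose that the vector paired with $a_1$ were zero. Since $\rho_s$ is irrational and $\mu$ is integral, its first coordinate would give $\sum_y\mu_y=0$, and then $\mu=0$. This is a contradiction. The coefficient of $e^g$ is thus nonzero, and Borel's theorem gives $z_t(u)\not\equiv z_t(v)$. ∎

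*Proof of Theorem 4.1.* Theorem 3.1 gives one implication. Suppose that $c_t(u)\ne c_t(v)$. By Lemma 4.4(c), the entire function $z_t(u)-z_t(v)$ is nonzero, so it is nonzero at some real point. Lemma 4.2 then supplies a release in $\Theta_c$ with $E_t(u)\ne E_t(v)$. The difference $E_t(u)-E_t(v)$ is real-analytic on $\Theta_c$, and hence vanishes only on a null set.

For the last assertion, Lemma 4.4(a) gives $z_t(v)\not\equiv z_s(u)$, and the same argument applies. Finally, take the union of the exceptional sets over the countably many finite batch sequences, times, and tokens. ∎

A gauge transformation is an invertible linear map of $\Theta_c$. By Fubini's theorem, almost every release therefore has the same information curve at almost every point of its orbit.

**Two neurons are necessary.** Give a common label to the four inputs

$$
(e,f,h,u),\quad(e',f',h',v),\quad(h,e,f,\ast),\quad(f',h',e',\ast),
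$$

and tie all tokens. With one neuron, the first full-batch step moves each token by a common multiple of the sum of $w_p$ over its positions. It moves every $w_p$ by the same vector. The first two inputs then have equal preactivations, because $\sum_{p=1}^3\langle w_p,w_{p+1}\rangle=\sum_{p=1}^3\langle w_p,w_{p-1}\rangle$, with indices modulo $3$. Hence $E_2(u)=E_2(v)$, although $c_2(u)\ne c_2(v)$.

### 4.2 No certificate based on information content is larger

Restored information need not be decoded. A certificate, however, must also hold for a release that does decode it. From here on, all attacks and refinements use full batches.

**Proposition 4.5 (Recovery at the refinement time).** *Fix $c$, $\eta>0$, $t\ge0$, and $\epsilon>H(Y\mid c_t(X))$. There is a release with information content $c$ from which gradient descent on all parameters has loss at most $\epsilon$ at step $t$.*

*Proof.* Take a release satisfying Theorem 4.1. At step $t$, its embedded inputs are distinct points $z_C$, one for each value $C$ of $c_t(X)$. By the last assertion of that theorem, none of these points was an embedded input at an earlier step.

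Add to the head the ReLU branch

$$
\chi(z)=\sum_C\vartheta_C\,\big[1-\|z-z_C\|_1/\varrho\big]_+ ,
\qquad \vartheta_C\in\mathbb R^K .
$$

Choose $\varrho>0$ smaller than the distance from each $z_C$ to the other centers and to all earlier embedded inputs. Before step $t$, every outer ReLU has a strictly negative argument. The branch then contributes no output and no gradient, so the trajectory is unchanged.

At step $t$, the vectors $\vartheta_C$ set the logits independently for each $C$. Choose them to approximate the conditional law of $Y$ given $c_t(X)$. ∎

**Corollary 4.6 (Optimal certificates).** *Consider any family of full-batch row-symmetric attacks that contains gradient descent at some fixed positive step size. For all but finitely many $\epsilon>0$, the largest certificate based on information content is $T^\epsilon(c)$. The largest certificate based on label–representation MI is*

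$$
B^\star(I)=\min\{T^\epsilon(c):\ I(Y;c(X))=I\}.
$$

*Proof.* Exclude the finitely many values of $H(Y\mid c(X))$ as $c$ varies. Theorem 3.1 shows that both bounds are valid, and Proposition 4.5 attains them whenever they are finite. ∎

## 5 Mutual Information Alone and Recovery

Corollary 4.6 turns certification by MI into a combinatorial question about the dataset. Write $I=I(Y;Z_0)$ for the information at release.

### 5.1 A certificate inversely proportional to information

Let $V=\mathbb Z/N\mathbb Z$ with $N\ge3$. The *same-or-next dataset* gives label $1$ to every input $(u,u)$ and label $2$ to every input $(u,u+1)$.

**Proposition 5.1 (MI certifies $\Theta(1/I)$ steps).** *On this dataset, for $0<\epsilon<\log2$, every release and every row-symmetric attack satisfy*

$$
\tau^\epsilon\ \ge\ \frac{\log2-\epsilon}{4I}-\frac12 .
$$

*In particular, $\tau^\epsilon=\infty$ when $I=0$. Conversely, whenever $2t+1$ is a proper divisor of $N$, some release with $I\le(\log2)/(2t+1)$ recovers within $t$ gradient steps.*

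*Proof.* Let $b(c)$ be the fraction of edges $(u,u+1)$ whose endpoints have different colors. Then

$$
\tfrac12\,b(c)\log2\ \le\ I(Y;c(X))\ \le\ b(c)\log2 .
$$

For the lower bound, an input with two different colors has probability $b(c)/2$ and reveals its label. For the upper bound, $X_1$ is independent of $Y$, so $I(Y;c(X))\le I(Y;c(X)\mid X_1)=b(c)\log2$.

By (1), the color $c_t(u)$ records exactly the window $(c(u-t),\dots,c(u+t))$. Each cut edge of $c$ thus produces at most $2t+1$ cut edges of $c_t$, and there are no others. It follows that $I(Y;c_t(X))\le(4t+2)I$, and Theorem 3.1 gives the lower bound.

For the converse, color the cycle by arcs of length $2t+1$. Then $b(c)=1/(2t+1)$ and $b(c_t)=1$, so $H(Y\mid c_t(X))=0$. Apply Proposition 4.5. ∎

### 5.2 One step per bit, including natural gradient

Natural gradient couples different embedding rows, so it need not be row-symmetric. For a twice-differentiable head, call an attack *spectral* if

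$$
\theta_{t+1}=\theta_t-\psi_t(M_t)\nabla\mathcal L(\theta_t),
$$

where $M_t$ is the Hessian or Fisher matrix and $\psi_t$ is any real function applied to its eigenvalues. This includes Newton's method and natural gradient, with damping or a pseudoinverse.

The next construction combines the chain argument of optimization lower bounds (Nesterov, 2004) with parity gadgets like those of Cai et al. (1992).

**Proposition 5.2 (Every removed bit costs a step).** *For each $N$, there is a dataset on $2N$ tokens, with $H(Y)=N\log2$, on which every release satisfies*

$$
\mathcal L(\theta_t)\ \ge\ H(Y)-I-t\log2
$$

*under every row-symmetric or spectral attack. For each attainable $I$, and each $t$ with nonnegative right side, gradient descent from a suitable release comes arbitrarily close to equality.*

*Proof.* The tokens are $(j,0)$ and $(j,1)$, for levels $j=1,\dots,N$. Draw independent uniform bits $Y_j,S_j,S'_j$, and $R_{ij}$ for $i\le j$. Put $S_0=S'_0=0$ and $Y=(Y_1,\dots,Y_N)$. For each level $j$, the input has one position containing $(j,b)$ for each bit $b$ in the list

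$$
R_{ij},\ \ R_{ij}\oplus Y_i\ \ (i\le j),\qquad
S_j,\qquad S'_j,\qquad S_{j-1}\oplus S'_{j-1}.
$$

The dataset lists every outcome of the bits once.

Let $P_\ell$ be the coloring that distinguishes levels, and also distinguishes the two tokens of each level $j\le\ell$. Then $P_\ell(X)$ reveals $Y_1,\dots,Y_\ell$ and nothing more about $Y$.

For a given release, let $\ell$ be the highest level whose two embeddings differ, or $0$ if there is none. The release lies in $\Theta_{P_\ell}$, and its level-$\ell$ positions reveal $Y_1,\dots,Y_\ell$. Hence $I=\ell\log2$.

The construction has the following property.

> **(∗)** For any position $q$, each input bit at a level $j\ge\ell+2$ is uniform conditional on $Y$, $P_\ell(X)$, and $P_{\ell+1}(X_q)$.

Indeed, the bit either involves one of the unrevealed variables $R_{ij},S_j,S'_j$, or equals $S_{j-1}\oplus S'_{j-1}$. In the second case, the conditioning reveals at most one summand.

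By (∗), refining $P_\ell$ splits no level above $\ell+1$. It does split level $\ell+1$, because $P_\ell(X)$ determines that level's last bit. The refinement of $P_\ell$ is thus $P_{\ell+1}$. Theorem 3.1 gives the bound for row-symmetric attacks, and Proposition 4.5 gives its sharpness.

For spectral attacks, let $\theta\in\Theta_{P_\ell}$. Property (∗) gives $\nabla\mathcal L(\theta)\in\Theta_{P_{\ell+1}}$. Take any direction $\xi=(\xi_E,\xi_\omega)\in\Theta_{P_{\ell+1}}$. The embedding row of $M\xi$ at token $v$ is

$$
\sum_p\mathbb E\Big[\mathbf 1\{X_p=v\}
\Big(\Lambda_{p\omega}(Z,Y)\,\xi_\omega+\sum_q\Lambda_{pq}(Z,Y)\,\xi_E(X_q)\Big)\Big],
$$

where $\Lambda$ is the per-example Hessian or Fisher matrix in the variables $(Z,\omega)$. Apply (∗) to each term. The rows at $(j,0)$ and $(j,1)$ agree for $j\ge\ell+2$, so $M$ preserves $\Theta_{P_{\ell+1}}$.

Since $M$ is symmetric, $\psi(M)$ is a polynomial in $M$ and preserves the same space. One step therefore maps $\Theta_{P_\ell}$ into $\Theta_{P_{\ell+1}}$, and induction gives the bound. ∎

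### 5.3 One-step recovery on fact tables

A *fact table* is a dataset of distinct inputs $(u,v)\in V_1\times V_2$, where $V_1$ and $V_2$ are disjoint. One may think of $u$ as an entity, $v$ as an attribute, and the label as its value. The observed pairs and their labels are arbitrary.

Here the negative result of Rosati et al. extends to every dataset without frequent tokens, if zero information is relaxed to vanishing information. The proof uses random colors, as in Sato et al. (2021), and treats a round of refinement as a hashing sketch in the manner of Charikar et al. (2002).

**Theorem 5.3 (Vanishing information with one-step recovery).** *For every $K$ and $\epsilon>0$, there is a constant $C$ with the following property. Let a fact table have $n\ge2$ examples, with each token occurring at most $\Delta$ times. For every step size, some release has*

$$
I(Y;Z_0)\ \le\ C\,\frac{\Delta\log^2n}{n}
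$$

*and loss at most $\epsilon$ after one gradient step.*

*Proof.* Let $h$ be binary entropy, and choose $0<\delta\le1/6$ with $h(3\delta)+3\delta\log K<\epsilon$. Put

$$
s=\lceil2\log_2(4n)\rceil,\qquad Q=\lceil32s/\delta^2\rceil .
$$

Color the tokens independently and uniformly with $Q$ colors. We bound the information in $c(X)$, and then decode $Y$ from $c_1(X)$. Tokens absent from the dataset can be ignored.

*Information at release.* Suppose that label $y$ has $n_y>0$ examples. Two distinct examples receive the same color pair with probability $1/Q$ if they share a token, and with probability $1/Q^2$ otherwise. Each example shares a token with at most $2\Delta$ others.

Given $Y=y$, the law of $c(X)$ thus has expected $\chi^2$-divergence at most $(Q^2+2Q\Delta)/n_y$ from the uniform law. MI is at most the average KL divergence to any fixed law, and KL is at most $\chi^2$. Hence

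$$
\mathbb E\,I(Y;c(X))\le K(Q^2+2Q\Delta)/n . \tag{5}
$$

*Examples with a rare token.* Call a token *rare* if it occurs at most $s/\delta$ times, and *common* otherwise. Its refined color reveals which case holds.

Suppose that $u$ is rare in an example $(u,v)$. With probability at least $1-s/(\delta Q)\ge1-\delta/32$, no other partner of $u$ has color $c(v)$. The multiset in $c_1(u)$ then has exactly one entry with that partner color, and this entry gives the label. The case of a rare $v$ is symmetric. The expected number of errors on these examples is at most $\delta n/32$.

*Tokens with equal refined colors.* Let $A_{uv}$ be the one-hot label of $(u,v)$, or zero if this pair is absent. Suppose that rows $u$ and $u'$ of $A$ differ in at least $s$ columns. The event $c_1(u)=c_1(u')$ requires

$$
\sum_{v:\,c(v)=\gamma}(A_{uv}-A_{u'v})=0\quad\text{for every color }\gamma .
$$

Select $s$ differing columns, and condition on the colors of all other tokens. Let $\Gamma$ be the set of colors whose sum over the unselected columns is nonzero. The event is impossible unless $|\Gamma|\le s$.

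Reveal the selected colors in order. Call a column *fresh* if its color lies outside $\Gamma$ and differs from those of the earlier selected columns. Each fresh column makes a nonzero contribution, so a later column must receive the same color. At least $s/2$ columns must therefore fail to be fresh.

Given the past, a column fails to be fresh with probability at most $2s/Q\le1/16$. The event thus has probability at most $2^s16^{-s/2}=2^{-s}$. The same bound applies to pairs of columns, and there are at most $n^2$ pairs in total. With probability at least $15/16$, any two rows or columns with equal refined colors differ in fewer than $s$ entries.

*Examples with two common tokens.* Assume this last event. For classes $U\subseteq V_1$ and $W\subseteq V_2$ of common tokens under $c_1$, predict the most frequent entry of $A$ on $U\times W$. If that entry is zero, predict any label. The number of errors on the block is at most

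$$
\begin{aligned}
\frac1{|U||W|}\sum_{u,u',v,v'}\mathbf 1\{A_{uv}\ne A_{u'v'}\}
\le{}&\frac1{|U|}\sum_{u,u',v}\mathbf 1\{A_{uv}\ne A_{u'v}\}\\
&+\frac1{|W|}\sum_{u',v,v'}\mathbf 1\{A_{u'v}\ne A_{u'v'}\},
\end{aligned}
$$

where $u,u'\in U$ and $v,v'\in W$. Summing over blocks gives at most $s$ times the number of common tokens. There are at most $2n\delta/s$ common tokens, so there are at most $2\delta n$ errors.

*Choice of coloring.* Apply Markov's inequality to (5) and to the errors on rare tokens. With probability at least $1-\frac12-\frac1{32}-\frac1{16}>0$, the MI is at most twice the bound in (5) and the total error rate is at most $3\delta$. For such a coloring, Fano's inequality gives $H(Y\mid c_1(X))<\epsilon$. Proposition 4.5 supplies the release. ∎

Disjointness of the two vocabularies cannot be dropped, since the dataset of Proposition 5.1 has $\Delta=4$.

## 6 Discussion

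The sequence $I(Y;c_t(X))$ is a broader notion of information content of the kind that Rosati et al. ask about. Its first term is MI at release, and its later terms account for distinctions that the attack data can create. By Corollary 4.6, a stronger full-batch certificate must use something beyond the information in the embedding, such as a restriction on the head.

Theorem 4.1 also separates two effects of fine-tuning. A gauge transformation can change the loss curve greatly. For the networks in that theorem, it almost never changes the information curve. Its effect is on how easily the restored information is decoded.

These guarantees have a limited scope. They concern exact Shannon information at the embedding layer, in exact arithmetic, for a specified dataset and sampling scheme. Dropout or independent noise on the rows can break ties, and an attacker who edits the dataset changes the refinement. The results should therefore not be read as a deployable defense. The matching releases in Proposition 4.5 depend on the dataset, so we make no optimality claim for weight–data MI. The dataset in Proposition 5.2 has exponential size.

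Two questions remain. We prove generic exactness only for the head (2), although the certificate applies to all deterministic heads. We also do not know whether Theorem 5.3 extends to inputs of every fixed length with disjoint vocabularies.

## 7 Conclusion

Information removed from an embedding returns by at most one round of color refinement per gradient step, and generically by exactly one. Counting these rounds gives the optimal certificate based on that information. Mutual information alone can certify slow recovery across the entire symmetry orbit on some datasets, while on fact tables without frequent tokens a vanishing amount permits recovery in one step.

### AI use statement

This paper was written by an AI system. It reports no experiments, and its proofs have not been independently refereed.

## References

- Abbe, E., and Boix-Adserà, E. (2022). On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*.
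- Amir, T., Gortler, S., Avni, I., Ravina, R., and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.
- Barzilai, D., and Shamir, O. (2026). Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- Borel, É. (1897). Sur les zéros des fonctions entières. *Acta Mathematica* 20.
- Bravo, C., Kozachinskiy, A., and Rojas, C. (2024). On dimensionality of feature vectors in MPNNs. *ICML*.
- Cai, J.-Y., Fürer, M., and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.
- Charikar, M., Chen, K., and Farach-Colton, M. (2002). Finding frequent items in data streams. *ICALP*.
- Grohe, M., Kersting, K., Mladenov, M., and Selman, E. (2014). Dimension reduction via colour refinement. *ESA*.
- Henson, C. W., and Rubel, L. A. (1984). Some applications of Nevanlinna theory to mathematical logic: identities of exponential functions. *Transactions of the AMS* 282.
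- Li, N., et al. (2024). The WMDP benchmark: measuring and reducing malicious use with unlearning. *ICML*.
- Morris, C., et al. (2019). Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- O'Brien, K., et al. (2025). Deep Ignorance: filtering pretraining data builds tamper-resistant safeguards into open-weight LLMs. arXiv preprint.
- Qi, X., et al. (2023). Fine-tuning aligned language models compromises safety, even when users do not intend to! arXiv preprint.
- Rosati, D., Carbo, A., Dadsetan, A., Huang, H., Young, M., Majumdar, S., Rudzicz, F., and Sajjad, H. (2026a). Removing information content does not certify tamper resistance in open-weight models. arXiv:2610.09004.
- Rosati, D., Zeng, X., Huang, H., Dionicio, S., Majumdar, S., Rudzicz, F., and Sajjad, H. (2026b). Limits of convergence-rate control for open-weight safety. arXiv:2602.18868.
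- Sato, R., Yamada, M., and Kashima, H. (2021). Random features strengthen graph neural networks. *SDM*.
- Weisfeiler, B., and Leman, A. (1968). The reduction of a graph to canonical form and the algebra which appears therein. *Nauchno-Technicheskaya Informatsia*, Series 2, no. 9.
- Xu, K., Hu, W., Leskovec, J., and Jegelka, S. (2019). How powerful are graph neural networks? *ICLR*.
- Yang, C.-C., and Yi, H.-X. (2003). *Uniqueness Theory of Meromorphic Functions*. Kluwer.
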